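# A Short Convergence Proof for Stochastic Learning Rates with Memory in the Stochastic Approximation Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

This work revisits the main theorem of Mamalis, Stipanović and Voulgaris, which asserts that Stochastic Gradient Descent has a vanishing expected optimality gap when its step size is multiplied by a running product of i.i.d. factors. As printed, that theorem is false. It becomes true once the mean learning rate tends to zero, a property which the original proof uses but the statement omits. A short proof is given which keeps the printed hypotheses and determines exactly for which parameters the conclusion is guaranteed. It consists of a variance identity, the usual descent inequality, and one monotone sequence. The printed hypotheses turn out to admit only constant factors, so the argument is also carried over to factors which are random but not identically distributed.

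## 1 Introduction

Training a machine learning model usually amounts to minimizing an average loss $f(\theta)$ over parameters $\theta\in\mathbb R^d$. Stochastic Gradient Descent (SGD), which goes back to Robbins and Monro [1951], draws a sample $\xi_t$, forms a gradient estimate $g_t=g(\theta_t,\xi_t)$, and updates:

$$\theta_{t+1}=\theta_t-a_tg_t,\qquad t=1,2,\dots \tag{1}$$

Mamalis et al. [2021a] proposed a stochastic learning rate with memory:

$$a_t=\eta_tu_t,\qquad u_t=v_1\cdots v_t, \tag{2}$$

where the step size $\eta_t$ is deterministic and the stochastic factors (SFs) $v_t$ are independent. Their Theorem 1, called the original theorem below, claims a zero asymptotic optimality gap for both constant and decreasing step sizes. Its proof unrolls a shifted recursion into sums of products, compares successive variance ratios, and splits the sums into heads and tails. None of these operations is needed here.

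For deterministic learning rates, the descent inequality used below is standard. It appears in Bottou et al. [2018, Section 4] and, under other noise assumptions, in Karimi et al. [2016, 2026]. The limiting behavior of the resulting scalar recursion is also classical (Polyak [1987, Section 2.2], Xu [2002]), with rates given by Chung [1954] and Jiang et al. [2024]. Lei and Zhou [2018] show for mirror descent that persistent noise makes vanishing step sizes necessary. Random learning rates are studied under different hypotheses by Mamalis et al. [2021b] and Dereich et al. [2024].

The shortest customary treatment of the scalar recursion freezes the noise level at a late index and iterates to obtain a product (cf. Jiang et al. [2024, Lemma 2.5]). It then shows that the product vanishes and sends the index to infinity. The present proof observes instead that *the larger of the optimality gap and the current noise level never increases*. This adapts the familiar boundedness induction for anchored fixed-point iterations, as used in Xu [2002], so that it also yields the limit. The saving over the customary treatment is modest, namely the product estimate and the second limit. The saving over the original proof is most of its length.

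Section 2 proves the corrected theorem and shows that the correction is necessary. Section 3 treats SFs which are not identically distributed, Section 4 gives examples, and Section 5 concludes. The Appendix covers learning rates without memory.

## 2 Stochastic Optimization Setting

The assumptions are those of the original theorem. The function $f$ has minimum value $f_{min}$, and for some $0<c\le L$ and all $\theta,\theta'$:

$$f(\theta)\le f(\theta')+\nabla f(\theta')^T(\theta-\theta')+\frac L2\|\theta-\theta'\|^2, \tag{3}$$

$$\|\nabla f(\theta)\|^2\ge 2c\,(f(\theta)-f_{min}). \tag{4}$$

The point $\theta_1$ is fixed, and the samples are independent of one another and of the SFs. With $\mathbb E_{\xi_t}$ denoting the average over $\xi_t$ alone, there are $M\ge0$ and $M_G\ge1$ such that:

$$\mathbb E_{\xi_t}[g_t]=\nabla f(\theta_t),\qquad \mathbb E_{\xi_t}[\|g_t\|^2]\le M+M_G\|\nabla f(\theta_t)\|^2. \tag{5}$$

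Step sizes and SFs are positive. Writing $m_t:=\mathbb E[a_t]$ and $\mathbb V$ for variance, the learning rate satisfies:

$$\sum_t m_t=\infty,\qquad \sum_t\mathbb V[a_t]<\infty, \tag{6}$$

$$\eta_{t+1}\le\eta_t,\qquad \mathbb E[v_t]\le1,\qquad m_t<\frac1{LM_G}. \tag{7}$$

By (7), $m_t=\eta_t\prod_{i\le t}\mathbb E[v_i]$ is nonincreasing. The following notation is used throughout:

$$m:=\lim_{t\to\infty}m_t,\qquad \delta_t:=\mathbb E[f(\theta_t)-f_{min}],\qquad K:=\frac{LM}{2c}.$$

**Theorem 1.** *Assume (2)–(7), with i.i.d. SFs satisfying $\mathbb V[v_t]\le\lambda\,\mathbb E^2[v_t]$ for some $\lambda\in(0,1)$. Then the iterates of (1) satisfy:*

$$\limsup_{t\to\infty}\delta_t\le Km. \tag{8}$$

*In particular, if $m=0$ or $M=0$, then:*

$$\lim_{t\to\infty}\mathbb E[f(\theta_{t+1})-f_{min}]=0. \tag{9}$$

*Conversely, for every choice of constants and learning rates as above with $Mm>0$, there is a problem satisfying (3)–(5) for which (9) fails.*

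The original theorem asserts (9) with no condition on $m$, so by the converse it cannot be proved as printed. Its proof invokes $m=0$ between its equations (22) and (23), and again in its last line. Theorem 1 gives the original conclusion for every choice of constants and learning rates for which that guarantee is true.

*Proof.* **The learning rate is deterministic.** Let $r:=\mathbb V[v_1]/\mathbb E^2[v_1]$. By independence:

$$\mathbb V[a_t]=m_t^2\big((1+r)^t-1\big).$$

The left side is bounded by (6). If $r>0$, then $m_t$ decays geometrically, contradicting $\sum_t m_t=\infty$. Hence $r=0$ and $a_t=m_t$.

**One step moves the gap toward the noise level.** Substituting (1) in (3) and using (5):

$$
\begin{aligned}
\mathbb E_{\xi_t}[f(\theta_{t+1})]&\le f(\theta_t)-\Big(a_t-\frac{LM_G}{2}a_t^2\Big)\|\nabla f(\theta_t)\|^2+\frac{LM}2a_t^2\\
&\le f(\theta_t)-ca_t\,(f(\theta_t)-f_{min})+\frac{LM}2a_t^2,
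\end{aligned} \tag{10}
$$

where the second line uses $LM_Ga_t\le1$ and (4). With $\gamma_t:=ca_t$ and the noise level $b_t:=Ka_t$, taking expectations gives:

$$\delta_{t+1}\le(1-\gamma_t)\delta_t+\gamma_tb_t. \tag{11}$$

Here $0\le\gamma_t\le1$, $\sum_t\gamma_t=\infty$, and $b_t\ge0$ is nonincreasing. The next step uses only these properties.

**The larger of the two never increases.** Let $y_t:=\max\{\delta_t,b_t\}$. The number $(1-\gamma_t)y_t+\gamma_tb_t$ is at least $\delta_{t+1}$ by (11), and it is at least $b_t\ge b_{t+1}$. Therefore:

$$0\le\gamma_t(y_t-b_t)\le y_t-y_{t+1}. \tag{12}$$

Thus $y_t$ converges, hence so does $y_t-b_t$, and $\sum_t\gamma_t(y_t-b_t)\le y_1$. Since $\sum_t\gamma_t=\infty$, the limit of $y_t-b_t$ is zero. So $\delta_t\le y_t\to\lim_t b_t=Km$, which proves (8) and (9).

**The converse.** On $\mathbb R$, let $f(\theta)=L\theta^2/2$ and $g_t=L\theta_t+\sqrt M\,\xi_t$, where the $\xi_t$ are independent fair signs. Then (3)–(5) hold, and $\theta_{t+1}=(1-La_t)\theta_t-a_t\sqrt M\,\xi_t$. The cross term in $\theta_{t+1}^2$ has mean zero, so for all $t$:

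$$\delta_{t+1}\ge\frac{LM}2a_t^2\ge\frac{LM}{2}m^2>0. \qquad\blacksquare$$

For a concrete counterexample to the original theorem, take this problem with $L=c=M=M_G=1$, $v_t\equiv1$, and either $\eta_t=\frac12$ or the strictly decreasing $\eta_t=\frac12+\frac1{4t}$. Every printed hypothesis holds, yet $\delta_{t+1}\ge\frac18$ for all $t$. Excluding constant SFs would make the original theorem vacuous, by the first step of the proof.

## 3 Non-Identically Distributed Setting

Theorem 1 settles the original statement. Its authors, however, also intend the distribution of $v_t$ to vary with time, and this does leave room for randomness. After its equation (13), the original proof applies the variance bound to the whole product:

$$\mathbb V[u_t]\le\lambda\,\mathbb E^2[u_t]\quad\text{for all } t,\qquad 0<\lambda<1. \tag{13}$$

The sequence $y_t$ handles this setting as well.

**Theorem 2.** *Assume (2)–(7) and (13), with independent SFs. Run (1) with the learning rate $\hat a_t:=\min\{a_t,1/(LM_G)\}$. Then (8) holds. If at least one SF is nonconstant, then $m=0$, and so (9) holds.*

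When $a_t\le1/(LM_G)$ almost surely, the algorithm is unchanged. Otherwise the truncation cannot in general be omitted, as Section 4 shows.

*Proof.* By (6), $\sum_t(a_t-m_t)^2$ has finite expectation, so $a_t\to m$ almost surely. Since $m<1/(LM_G)$, also $\hat a_t\to m$.

Next, let $S_n:=a_1+\dots+a_n$. The triangle inequality in $L^2$ and (13) give $\mathbb V[S_n]\le\lambda\,\mathbb E^2[S_n]$. For fixed $R$ and large $n$, Chebyshev's inequality yields:

$$\mathbb P(S_\infty\le R)\le\mathbb P(S_n\le R)\le\frac{\lambda\,\mathbb E^2[S_n]}{(\mathbb E[S_n]-R)^2}\xrightarrow[n\to\infty]{}\lambda.$$

Hence $\mathbb P(S_\infty<\infty)\le\lambda<1$. For every $k$, this event coincides with the convergence of $\sum_{t>k}\eta_tv_{k+1}\cdots v_t$, because the SFs are positive. By Kolmogorov's zero–one law its probability is zero. Consequently $\sum_t\hat a_t=\infty$ almost surely.

Now condition on all the SFs, and let $\Delta_t:=\mathbb E[f(\theta_t)-f_{min}\mid v_1,v_2,\dots]$. By (10), the sequence $\Delta_t$ satisfies (11) with:

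$$\gamma_t=c\hat a_t,\qquad b_t=K\sup_{s\ge t}\hat a_s.$$

By the argument of (12), $y_t=\max\{\Delta_t,b_t\}$ decreases almost surely to $Km$. Since $y_1\le\max\{\delta_1,K/(LM_G)\}$, bounded convergence gives $\delta_t\le\mathbb E[y_t]\to Km$.

Finally, let $r_i:=\mathbb V[v_i]/\mathbb E^2[v_i]$. For $t\ge k$:

$$\mathbb V[a_t]=m_t^2\Big(\prod_{i\le t}(1+r_i)-1\Big)\ge r_km_t^2. \tag{14}$$

If some $r_k>0$, then (6) forces $m=0$. $\blacksquare$

Thus, in this setting, a single random factor supplies the condition missing from the original theorem.

## 4 Discussion on the Stochastic Factors

**A constant step size with zero gap.** Let $\eta_t=\eta<1/(LM_G)$, and let $v_t$ be uniform on $\big(\frac{t-1}{t+1},1\big)$. Then $\mathbb E[v_t]=t/(t+1)$ and $r_t=1/(3t^2)$, so:

$$m_t=\frac\eta{t+1},\qquad \frac{\mathbb V[u_t]}{\mathbb E^2[u_t]}\le e^{\pi^2/18}-1<\frac34.$$

Conditions (6), (7) and (13) follow, and no truncation occurs because $a_t\le\eta$. Theorem 2 gives (9). The behavior announced by Mamalis et al. [2021a] therefore does occur for suitable SFs.

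**A bound on the mean learning rate is not enough.** Let $f(\theta)=\theta^2/2$ with exact gradients and $\theta_1=1$, so that $L=c=M_G=1$ and $M=0$. Let $\eta_t=\eta/t$ with $0<\eta<1$, and let $v_t=1\pm w_t$ with equal probabilities, where $w_t=t^{-2/3}/3$. Since $\sum_tw_t^2\le4/9$, condition (13) holds with $\lambda=e^{4/9}-1<1$. Conditions (6) and (7) hold as well.

With probability $2^{-n}$ the first $n$ signs are positive, and then for $t\le n$:

$$a_t=A_t:=\frac\eta t\prod_{i\le t}(1+w_i)\ge\frac\eta t(1+w_t)^t\ge\frac\eta t\,e^{t^{1/3}/6}.$$

In particular $A_t\to\infty$. Choose $\eta$ outside the countable set for which some $A_t$ equals $1$. Without truncation, $\theta_{n+1}=\prod_{t\le n}(1-a_t)$, and hence:

$$\delta_{n+1}\ge\frac12\prod_{t\le n}\frac{(1-A_t)^2}{2}\longrightarrow\infty.$$

The cause is that memory makes $a_t$ and $\theta_t$ dependent, whereas equation (12) of Mamalis et al. [2021a] averages over $u_t$ with $\theta_t$ held fixed.

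**Resetting SFs.** If the distribution of $v_t$ is periodic in $t$ and some SF is nonconstant, the product in (14) grows geometrically. The two conditions in (6) are then incompatible, as in the first step of Theorem 1. The resetting scheme in the experiments of Mamalis et al. [2021a] therefore lies outside (6). This has no bearing on its observed finite-horizon performance.

## 5 Conclusion and Future Work

Under its printed hypotheses, the guarantee of the original theorem holds exactly when $M\lim_t\mathbb E[a_t]=0$. The proof reduces to the monotonicity of $\max\{\delta_t,Ka_t\}$. The same device covers non-identically distributed SFs when the learning rate is bounded by $1/(LM_G)$ along every path. Finite-horizon guarantees for resetting SFs with memory are a natural next question.

## A Appendix: Stochastic Learning Rates without Memory

The original computation treats $a_t$ as independent of $\theta_t$, which is correct when the learning rates are mutually independent. If that independence is granted, neither truncation nor summability of the variances is needed.

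**Theorem 3.** *Assume (3)–(5). Let the learning rates be positive and independent of the samples, with $a_t$ independent of $\theta_t$ for each $t$. Suppose that $m_t\le1/(LM_G)$ is nonincreasing with limit $m$, that $\sum_tm_t=\infty$, and that $\mathbb V[a_t]\le\lambda m_t^2$ for some $\lambda\in(0,1)$. Then:*

$$\limsup_{t\to\infty}\delta_t\le\frac{1+\lambda}{1-\lambda}Km.$$

*In particular, (9) holds if $Mm=0$.*

*Proof.* The first line of (10) holds for every value of $a_t$. Average it over $a_t$ with $\theta_t$ fixed. Since $\mathbb E[a_t^2]\le(1+\lambda)m_t^2$, the coefficient of $-\|\nabla f(\theta_t)\|^2$ is at least $(1-\lambda)m_t/2$. Then (4) gives (11) with:

$$\gamma_t=c(1-\lambda)m_t,\qquad b_t=\frac{1+\lambda}{1-\lambda}Km_t,$$

and the argument of (12) completes the proof. $\blacksquare$
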